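# EXACT ATTENTION MERGING BEYOND GENERATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Blockwise attention replaces each block of tokens by a few value vectors and merges them without loss. Which weighting rules allow this? The exact number of vectors is known for rules built from one real-rate exponential-polynomial generator. We answer the question for all shift-invariant rules that are analytic in the sorted scores, assuming no generator, kernel or positivity. On lists longer than $2r$, such a rule merges with $r$ value vectors if and only if its weights, outside the $p$ highest and $q$ lowest scores, follow a function from a fixed $R$-dimensional translation-invariant space of exponential polynomials, with $p+q+R\le r$. The representation holds on every input, including ties. The length threshold is optimal for every $r$. Without it, the count is correct within a factor of two, which is also optimal. Analyticity cannot be weakened to infinite differentiability.

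## 1 INTRODUCTION

Tiled attention reads a block of values once and afterwards works only with its summary. For softmax, one value vector per block is enough (Milakov & Gimelshein, 2018; Dao et al., 2022). Anonymous (2026) extends this to weights proportional to $h(s_i-\max_j s_j)$, where the generator $h$ is a positive exponential polynomial with real rates. That paper's main theorem says that the least number of value vectors is the dimension of the translation span of $h$. What can be merged if the form of the weights is not prescribed?

A general rule may use pairwise interactions, score ranks, or a temperature computed from the whole list. It may also need a different kind of memory. Top-$k$ attention, for instance, merges by keeping $k$ individual tokens. We show that for analytic rules, moments and extreme tokens are the only mechanisms needed, and that on long lists no other summary saves even one vector.

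There are two results. First, Theorem 1 classifies all maps of finite merge-rank that are analytic in the sorted scores, and gives an exact count on long lists. The exponential-polynomial structure, which is a hypothesis in the earlier theorem, becomes a conclusion, and the earlier count is a special case. The proof tracks how many linear combinations of a block's values can matter later. This number must agree at two consecutive block sizes, and one such agreement determines the structure of the map. Second, Theorem 2 shows that the length threshold and the constant are sharp, and that smoothness is not enough.

We then list all one- and two-state maps, count the states of moment and top-$k$ hybrids, and show that adaptive temperature needs memory linear in the context length.

## 2 PROBLEM SETUP

The query is fixed. Each token has a real score and a value in $\mathbb R^D$. Outputs are required for lists whose lengths lie in a nonempty set of *admissible lengths*, and blocks may be shorter. Anonymous (2026) admits all lengths. We allow any set, including a single length.

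Let $C_N=\{s\in\mathbb R^N:s_1>\dots>s_N\}$, with closure $\bar C_N$. An *attention map* specifies, for each admissible $N$, a function $w:\bar C_N\to\mathbb R^N$ with

$$\sum_i w_i(s)=1,\qquad w(s+\delta\mathbf 1)=w(s)\quad(\delta\in\mathbb R).\tag{1}$$

Tokens are indexed by decreasing score, with ties broken by input position. The output is $\sum_i w_i(s)v_i$. Weights may be zero or negative.

The map is *order-analytic* if each of these functions extends real-analytically to a neighborhood of $\bar C_N$. Because sorting comes first, this permits maxima, medians, rank-dependent weights and top-$k$ masks. It includes every exponential-polynomial generator map.

**Summaries.** As in Anonymous (2026), a block stores a score-only state and $r$ linear combinations of its values. The coefficients may depend on all scores of the block. Summaries merge associatively, and an arbitrary decoder must return the exact output. The *merge-rank* $\rho$ is the least possible $r$, or infinity.

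We leave the size of the score-only state unrestricted, which strengthens the lower bounds. If a map has any summary with a fixed-dimensional score state, as that paper requires, then our construction can also be run with one (Appendix E).

**Continuation spaces.** For a block with scores $x$, let $L(x)$ be the span of the weight vectors that its tokens receive in all admissible lists containing it.

**Lemma 1 (Continuation dimension).** *Every attention map has $\rho=\sup_x\dim L(x)$. Moreover, for each positive integer $r\le\rho$ there is $\varepsilon>0$ with the following property. Any summary with fewer than $rD$ value-dependent real coordinates, continuous in the values but possibly nonlinear, errs by at least $\varepsilon$ on some input whose values have norm at most one.*

The proof, in Appendix A, uses standard arguments. By the second statement, our lower bounds also hold for continuous nonlinear summaries and for sufficiently accurate approximations.

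**Moment–cache forms.** A *moment space* is a finite-dimensional space $F$ of smooth real functions on $\mathbb R$ that is closed under differentiation. A basis, written as a column $\varphi$, satisfies $\varphi'=\Lambda\varphi$ for a constant matrix $\Lambda$. Hence

$$\varphi(t+\delta)=e^{\delta\Lambda}\varphi(t).\tag{2}$$

The elements of $F$ are exponential polynomials, possibly with complex rates.

A triple $(p,q,F)$ is a *moment–cache form* of $w$ if there are *profiles* $f_s\in F$, continuous in $s$, such that for every admissible $N$ and every $s\in\bar C_N$,

$$w_i(s)=f_s(s_i)\qquad\text{for }p<i\le N-q.\tag{3}$$

The other positions are *cached*, and their weights are unconstrained. The *size* of the form is $p+q+\dim F$. Let $\kappa$ be the least size, or infinity if no form exists.

A form of size $K$ is *reduced* if some admissible length exceeds $2K$ and the following hold on admissible lists longer than $2K$:

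- The profiles span $F$.
- If $p>0$, then $w_p(s)\ne f_s(s_p)$ for some list.
- If $q>0$, then $w_{N-q+1}(s)\ne f_s(s_{N-q+1})$ for some list.

## 3 THEORY

### 3.1 STATE REQUIREMENTS OF GENERAL MAPS

**Theorem 1 (Classification and exact merge-rank).** *Let $w$ be an order-analytic attention map.*

1. *We have $\rho\le\kappa\le2\rho$. In particular, $w$ has finite merge-rank if and only if it has a moment–cache form.*
2. *If $\rho$ is finite, a single form of size at most $\rho$ is valid at all admissible lengths $N>2\rho$. Thus, when every admissible length exceeds $2r$,*
$$\rho\le r\iff\kappa\le r.$$
3. *If $w$ has a reduced form $(p,q,F)$, then $\rho=p+q+\dim F$.*

Theorem 1 of Anonymous (2026) follows from part 3 with $p=q=0$ and $f_s(t)=h(t-s_1)/\sum_jh(s_j-s_1)$. These profiles span the translation span of $h$, so the form is reduced.

#### 3.1.1 MOMENT–CACHE CONSTRUCTION

Given a form, store a block's maximum $M$, its top $p$ and bottom $q$ tokens, and the moments

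$$U=\sum_i\varphi(s_i-M)\,v_i^\top.$$

To merge two blocks with joint maximum $M'$, multiply each block's $U$ by its factor $e^{(M-M')\Lambda}$ and add. This is the update of Anonymous (2026), written for a general $\Lambda$. Select the new extreme tokens from the two caches. By Equation (2), the result is the summary of the concatenation, so merging is associative.

Write $f_s(t)=c(s)^\top\varphi(t-s_1)$. Equation (3) gives the readout

$$\sum_iw_i(s)v_i=U^\top c(s)+\sum_{i\text{ cached}}\bigl(w_i(s)-f_s(s_i)\bigr)v_i.\tag{4}$$

All coefficients depend on scores alone. The state has $p+q+\dim F$ value vectors, so $\rho\le\kappa$.

#### 3.1.2 LOWER BOUND FROM A DIMENSION PLATEAU

Put $d_k=\max_{x\in C_k}\dim L(x)$. For sets of distinct scores, Appendix A shows that

$$L(y)|_x\subseteq L(x)\quad(x\subset y),\qquad L(x+\delta\mathbf 1)=L(x).\tag{5}$$

**Lemma 2 (Plateau rigidity).** *Let $w$ be order-analytic, and suppose $d_k=d_{k+1}=d$ with $1\le d<k$. Then a single form of size $d$ is valid at every admissible length $N\ge k$.*

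**Proof mechanism.** The space $L(x)^\perp$ consists of the value assignments that no continuation detects. At a plateau, deleting one of $k+1$ tokens cuts out a hyperplane in this space. Comparing the hyperplanes shows that its support is an interval of sorted positions. The positions outside the interval form the cache. Inside it, the linear relations on different blocks are consistent and define one space of functions of a single score. Shift invariance makes that space closed under differentiation. Appendices B and C give the full proof.

*Proof of Theorem 1.* We have shown $\rho\le\kappa$, and may assume that $\rho$ is finite.

*Parts 1 and 2.* If no admissible length exceeds $2\rho$, caching every token gives $\kappa\le2\rho$, and there is nothing more to prove. Otherwise,

$$\rho\ge d_{\rho+1}\ge d_{\rho+2}\ge\dots\ge d_{2\rho+1}\ge1.\tag{6}$$

The first inequality is Lemma 1. The last holds because weights sum to one. For the others, a block $y$ with more than $\rho$ tokens has $\dim L(y)<|y|$. Some coordinate can therefore be deleted without lowering the dimension, and Equation (5) applies.

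The chain (6) has $\rho+1$ terms $d_j$ with $\rho$ possible values. Let $k\ge\rho+1$ be the first index with $d_k=d_{k+1}$, and call this value $d$. All earlier steps are strict, so

$$d\le\rho<k,\qquad k+d\le2\rho+1.$$

Lemma 2 gives a form $(p,q,F)$ of size $d$ at all admissible lengths $N\ge k$. Since $k\le2\rho$, this proves part 2.

Now increase $p$ until $p+q=k-1$. Every shorter list is then fully cached, and the size is at most $k-1+d\le2\rho$. This proves part 1.

*Part 3.* Let $(p,q,F)$ be reduced, of size $K$. Then $\rho\le K$. Part 2 gives a form $(p',q',F')$ of size at most $\rho$, with profiles $g_s$, at all admissible lengths $N>2K$.

At these lengths, more than $\dim F+\dim F'$ positions are uncached in both forms, and $f_s-g_s$ vanishes at their scores. We use the following fact, here and below.

> **(E)** Any $n$ linearly independent analytic functions on an interval have a nonsingular evaluation matrix at almost every $n$-tuple of points.

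It holds because the determinant is a nonzero analytic function. Applied to $F+F'$, it gives $f_s=g_s$ for almost every $s$, and by continuity for every $s$. The profiles span $F$, so $F\subseteq F'$.

If $p>p'$, position $p$ is uncached in the second form. Then $w_p(s)=g_s(s_p)=f_s(s_p)$ on all these lists, contradicting reducedness. Hence $p\le p'$, and likewise $q\le q'$. It follows that $K\le\rho$. □

### 3.2 SHORT LISTS AND SMOOTH MAPS

A map is *own-score monotone* if raising a token's score never lowers its weight.

**Theorem 2 (Sharpness).**

1. *For every $r\ge1$, at the single admissible length $N=2r$, the map*
$$w_i(s)\propto\prod_{j=1}^N\bigl(e^{s_i}+2e^{s_j}\bigr)\tag{7}$$
*is positive, own-score monotone and analytic on $\mathbb R^N$. It has $\rho=r$ and $\kappa=2r$.*
2. *With all lengths admissible, there is a positive map, infinitely differentiable in the sorted scores, with $\rho\le2$ and $\kappa=\infty$.*

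Thus an order-analytic map of rank $r$ at length $2r+1$ always has $\kappa=r$, whereas one at length $2r$ can have $\kappa=2r$.

**Proof mechanism.** In Equation (7), a small block has few values to retain, and a large block has few outside tokens to influence it. This bounds the rank. Forms of size below $N$ are excluded by continuing the weights to a complex arithmetic progression where all but one vanish. The smooth example detects a gap larger than half the score range. Appendix D proves both statements.

## 4 INSTANCES

All maps in this section are order-analytic.

**One-state attention.** On lengths at least three, Theorem 1 leaves exactly three kinds of rank-one map. They are softmax with a fixed real inverse temperature, selection of the highest score, and selection of the lowest score.

**Two-state attention.** On lengths at least five, a map has rank at most two exactly when it has one of the forms below. The list follows from the real Jordan forms of $\Lambda$. Rates are fixed, while coefficients and cached weights may depend on the whole list.

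| Cache | Basis of $F$ |
|---|---|
| None | $e^{at},\ e^{bt}$ with $a\ne b$ |
| None | $e^{at},\ te^{at}$ |
| None | $e^{at}\cos\omega t,\ e^{at}\sin\omega t$ with $\omega\ne0$ |
| Top token or bottom token | $e^{at}$ |
| Top two, bottom two, or one of each | Empty |

The first row contains two-component softmax mixtures with fixed rates. The second contains the Ray map of Anonymous (2026).

**Generators and hybrids.** Admit all lengths. Let $h$ be an exponential polynomial, positive on $(-\infty,0]$, whose translation span has dimension $R$. Part 3 of Theorem 1 gives rank $R$ for complex as well as real rates. For example, $e^t(2+\cos t)$ has rank three. Averaging such a map with top-$k$ softmax gives a reduced form $(k,0,F)$, so the rank is exactly $R+k$.

**Adaptive temperature.** At length $N$, let $w_i\propto e^{\beta(s)s_i}$, where $\beta$ is shift-invariant, nonconstant and analytic on $\bar C_N$. Then $\rho\ge N/2$.

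To see this, suppose there is a form of size below $N$, with $\dim F=R$. For $s\in C_N$ near zero, the function $g(t)=e^{\beta(s)t}-f_s(t)$ has at least $R+1$ zeros in an interval of small length $\delta$. Rolle's theorem gives $\|g^{(j)}\|_\infty\le\delta\|g^{(j+1)}\|_\infty$ on that interval for $0\le j\le R$. But $g$ solves a monic linear differential equation of order $R+1$ whose coefficients are bounded near $s=0$. For small $\delta$, this forces $g=0$. So $\beta(s)$ is an eigenvalue of $\Lambda$ throughout an open set, and $\beta$ is constant, a contradiction. Hence $\kappa=N$, and part 1 of Theorem 1 applies.

## 5 RELATED WORK

**Exact attention states.** The closest work is Anonymous (2026). We take from it the notion of merge-rank, the moment update, and the use of zero-valued continuations. Alvarez (2026) determines the continuous state dimension of kernel attention on weighted histories. He & Yu (2026) bound nonlinear widths of softmax states. Both allow varying queries and begin with a given kernel. Our use of the Borsuk–Ulam theorem in Lemma 1 follows the method of DeVore et al. (1989), which He & Yu also apply to attention. Compiler work gives algebraic conditions for fusing specified reductions (Zhao et al., 2026; Tang et al., 2026). Sparse and low-rank attention have been combined as an approximation scheme (Chen et al., 2021). Theorem 1 derives a related decomposition from the memory bound alone.

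**Structure from finite dimension.** For positive weights, the rank-one case is essentially Luce's (1959) choice theorem together with shift invariance. Finite-dimensional sufficient statistics lead to exponential families (Dynkin, 1951; see Mattner, 2000, for location–scale models). There, independence supplies one-variable functions from the outset, whereas here they must be constructed. The step from translation invariance to exponential polynomials is classical (Engert, 1970). Lemma 1 parallels the Hankel-rank theorem for weighted automata (Carlyle & Paz, 1971). Lemma 2 resembles flat extension for moment matrices (Curto & Fialkow, 1996), and its proof uses circuit elimination from matroid theory (Oxley, 2011).

## 6 CONCLUSION

An order-analytic attention map merges with finitely many value vectors exactly when it can be computed from exponential-polynomial moments and a bounded cache of extreme tokens. Once lists are longer than twice the merge-rank, this construction is optimal.

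## LIMITATIONS

The results concern a fixed query and real arithmetic, and we report no experiments. We do not classify the cost of computing the score-only coefficients. The error in Lemma 1 depends on the map. Rules with score-dependent support sizes, such as sparsemax, are not order-analytic.

## A CONTINUATION SPACES

**Proof of Lemma 1.** For the upper bound, store the scores $x$ and the value combinations given by a chosen basis of $L(x)$. A list containing a concatenation $xy$ contains both of its parts. Every vector in $L(xy)$ therefore restricts to vectors in $L(x)$ and $L(y)$. The summary of $xy$ can thus be computed from the two summaries, and this merge is associative. At an admissible length, $w(x)\in L(x)$, so the output can be decoded.

For the lower bound, suppose a block of $k$ tokens has $\dim L(x)\ge r$. Choose $r$ containing lists that give it independent weight vectors, and make these the rows of $P\in\mathbb R^{r\times k}$. Give all outside tokens value zero.

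Consider the value matrices $V\in\mathbb R^{k\times D}$ with $\|V\|_F=1$ and columns in the row space of $P$. They form a sphere of dimension $rD-1$. By the Borsuk–Ulam theorem, a continuous map from this sphere to $\mathbb R^n$ with $n<rD$ agrees at some pair $V,-V$. These two blocks receive the same decoded output in each chosen list.

The true outputs are the rows of $PV$ and $-PV$. Some row has norm at least $\varepsilon=\sigma_{\min}(P)/\sqrt r$, so one of the decoded outputs errs by at least $\varepsilon$. This applies in particular to summaries with fewer than $r$ linear value vectors. Both statements follow. □

**Analytic spanning vectors.** Now let $w$ be order-analytic. Suppose a block $x\in C_k$ occupies the sorted positions $I$ of an admissible list $s\in\bar C_N$. Write each other score as a convex combination of its two neighbors in $x$, or as an offset above $x_1$ or below $x_k$. Holding these coefficients and offsets fixed gives an affine map $x\mapsto s(x)$ from $C_k$ to $\bar C_N$, with $s(x)_I=x$. Call $x\mapsto w(s(x))|_I$ a *section*.

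Sections are analytic on $C_k$, and every weight vector of the block is the value of one. Conversely, $s(x)$ is a limit of tie-free lists with $x$ at positions $I$. Input order is irrelevant in such lists, so the value of each section lies in $L(x)$. Thus the sections span $L(x)$ at every $x\in C_k$, and

$$L(x)=\operatorname{span}\{w(s)|_I:\ N\text{ admissible},\ s\in C_N,\ s_I=x\}.$$

Equation (5) follows from this description and Equation (1).

## B THE ALGEBRA OF A PLATEAU

Assume the hypotheses of Lemma 2, and put $\nu=k-d\ge1$.

### B.1 A GENERIC SET OF SCORES

Let $n\in\{k,k+1\}$ and $A\subseteq\{1,\dots,n\}$. The dimension of $L(x)|_A$ equals its maximum over $C_n$ outside a null set, namely the zero set of a nonzero minor of sections.

The range of an independent Gaussian sequence is almost surely dense in $\mathbb R$, and almost surely all its decreasing tuples avoid these finitely many null sets. Fix such a set $X$. For the rest of Appendix B, all scores lie in $X$, and finite sets are listed in decreasing order.

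Let $Z(x)=L(x)^\perp$, viewed as a space of functions on $X$ supported on $x$. For sets of sizes $k$ and $k+1$:

- **(Z1)** If $x\subset y$, then $Z(x)\subseteq Z(y)$, by Equation (5).
- **(Z2)** The vectors of $Z(x)$ supported on positions $A$ form a space of dimension $|A|-\dim L(x)|_A$. This depends only on $|x|$ and $A$.
- **(Z3)** The dimension of $Z(x)$ is $\nu$ for $|x|=k$, and $\nu+1$ for $|x|=k+1$.

### B.2 LOCATING THE CACHE

For $|x|=k$, let $S$ be the set of positions at which some vector of $Z(x)$ is nonzero. It is nonempty, and by (Z2) it is independent of $x$. Put $a=\min S$ and $b=\max S$.

For $|y|=k+1$, let $H_j=Z(y\setminus\{y_j\})$. By (Z1) and (Z3), this is a hyperplane in $Z(y)$. Its support, in the positions of $y$, is

$$\{i\in S:i<j\}\cup\{i+1:i\in S,\ i\ge j\}.\tag{8}$$

If two of these hyperplanes vanish at a position where $Z(y)$ does not, then they are equal, since both are the kernel of that coordinate.

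**The support is an interval.** Otherwise, let $l$ be the first position between $a$ and $b$ that is missing from $S$. Since $l-1\in S$, the space $H_1$ does not vanish at $l$. Both $H_l$ and $H_{k+1}$ do, so $H_l=H_{k+1}$. But by Equation (8), position $b+1$ lies in the support of $H_l$ and not in that of $H_{k+1}$. This contradiction gives $S=\{a,\dots,b\}$.

Set $p=a-1$, $q=k-b$ and $m=b-a+1$. Call $S$ the *middle* positions.

**Only the middle scores matter.** The distinct hyperplanes $H_1$ and $H_{k+1}$ span $Z(y)$, so its support is $\{a,\dots,b+1\}$. Comparing hyperplanes at positions $a$ and $b+1$ gives

$$H_1=\dots=H_a,\qquad H_{b+1}=\dots=H_{k+1}.\tag{9}$$

Two $k$-sets that differ only in position $j$ are obtained from their union by deleting position $j$ or $j+1$. If $j<a$ or $j>b$, Equation (9) shows that they have the same space $Z$.

Any two choices of the top $p$ scores are connected by such changes: raise each choice to their coordinatewise maximum, starting at the top. The bottom $q$ scores are treated symmetrically. Hence $Z(x)$ depends only on $u=x_S$, and we write it as $Z_*(u)$. Since $X$ is unbounded in both directions, $Z_*(u)$ is defined for every $m$-set $u$.

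Given an $(m+1)$-set $\hat u$, add $p$ scores above it and $q$ below it to obtain a set $y$. Put $Z_*(\hat u)=Z(y)$. This space has support exactly $\hat u$, so

$$Z_*(\hat u\setminus\{t\})=\{z\in Z_*(\hat u):z(t)=0\}\qquad(t\in\hat u).\tag{10}$$

### B.3 CONSTRUCTING FUNCTIONS OF ONE SCORE

Call $z$ a *relation* if it belongs to $Z_*(u)$ for some $m$-set $u$. Equation (10) lets us exchange points of $u$ outside the support of $z$, one at a time. A relation therefore belongs to $Z_*(u)$ for every $m$-set containing its support.

Put $R=m-\nu$, so that $p+q+R=d$ and $m\ge R+1$. Counting dimensions shows that every $(R+1)$-set supports a nonzero relation.

No $R$-set supports one. Indeed, for a given $u$, some $\nu$ coordinates determine the vectors of $Z_*(u)$. The other $R$ positions support no nonzero vector. By (Z2), the same positions have this property for every $u$. By density, any $R$-set can be placed at those positions in some $u$.

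Consequently, each $(R+1)$-set $T$ supports a nonzero relation $z_T$ that is unique up to scale and has no zero entry on $T$.

Fix an $R$-set $\alpha$. Let $F_0$ be the space of functions on $X$ orthogonal to $z_{\alpha\cup\{t\}}$ for every $t\notin\alpha$. Values on $\alpha$ are free and determine the rest, so $\dim F_0=R$.

**The space $F_0$ is orthogonal to every $z_T$.** Induct on $|T\setminus\alpha|$. The case of one is the definition. Otherwise, choose distinct $t_1,t_2\in T\setminus\alpha$ and a point $t\in\alpha\setminus T$. Let $z_i$ be the relation on $(T\cup\{t\})\setminus\{t_i\}$. By induction, both $z_1$ and $z_2$ are orthogonal to $F_0$.

Since $R+2\le m+1$, both lie in $Z_*(\hat u)$ for an $(m+1)$-set $\hat u\supseteq T\cup\{t\}$. The vector

$$z_2(t)\,z_1-z_1(t)\,z_2$$

vanishes at $t$, so it is a relation by Equation (10). It is supported on $T$ and is nonzero at $t_2$. It is therefore a nonzero multiple of $z_T$, which completes the induction.

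Because $z_T$ has no zero entry on $T$, a function in $F_0$ that vanishes at $R$ points vanishes everywhere. Evaluation of $F_0$ at any $R$ points is thus bijective.

Finally, fix $R$ points of an $m$-set $u$ and adjoin each remaining point in turn. This gives $\nu$ independent relations, which span $Z_*(u)$. Comparing dimensions yields

$$L(x)|_S=F_0|_{x_S},\qquad\dim L(x)|_S=R\qquad(x\subset X,\ |x|=k).\tag{11}$$

## C FROM GENERIC SCORES TO ALL LISTS

### C.1 THE MOMENT SPACE

If $R=0$, take $F=\{0\}$ and $J=\mathbb R$, and go to Appendix C.3. Otherwise write $E(x)=L(x)|_S$. By the choice of $X$, we have $\dim E(x)\le R$ on all of $C_k$, with equality almost everywhere.

**Analytic extension.** Fix a $k$-set $x^0\subset X$, and let $A=\{a+1,\dots,a+R\}\subset S$. By Equation (11) and bijectivity of evaluation, there are $R$ sections whose restrictions to $A$ are independent at $x^0$. Near $x^0$, they give a basis of $E(x)$. Cramer's rule gives functions $\ell_j$, analytic near $x^0$, with

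$$g_a=\sum_{j\in A}\ell_j(x)\,g_j\qquad\text{for all }g\in E(x).$$

Vary only $x_a=t$, in a small open interval $J$. For $f\in F_0$ and $t\in X\cap J$, we obtain $f(t)=\sum_{j\in A}\ell_j(x)f(x_j^0)$. Thus $f$ agrees on $X\cap J$ with an analytic function on $J$. These extensions form a space $F$ of dimension $R$.

**Translation invariance.** On $C_k\cap J^k$, we have $\dim(E(x)+F|_{x_S})\le R$. Indeed, the relevant minors are continuous, and they vanish on a dense set by Equation (11). Both summands have dimension $R$ almost everywhere, the second by (E). Hence $E(x)=F|_{x_S}$ almost everywhere on this set.

Take an open interval $J'$ with compact closure in $J$. For small $\delta$, Equation (5) shows that $F$ and its translate by $\delta$ have the same $R$-dimensional evaluation space at almost every $m$-tuple in $J'$. Since $m\ge R+1$, fact (E) shows that their sum cannot contain $R+1$ independent functions. They therefore coincide on $J'$.

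The finite-dimensional space $F|_{J'}$ thus contains the small difference quotients of its elements, and hence their derivatives. By analyticity, a basis satisfies $\varphi'=\Lambda\varphi$ on $J$. Solving this equation extends $F$ to a moment space on $\mathbb R$.

### C.2 REMOVING POLES

Evaluation matrices can lose rank at ties and, for complex rates, at distinct scores. The next lemma shows that the coefficients remain analytic at such points.

**Lemma 3 (Analytic coefficients).** *Let $\varphi$ be a basis of an $R$-dimensional moment space, and let $I\subseteq\{1,\dots,N\}$ have at least $R+1$ elements. Let $g_i$, for $i\in I$, be real or complex analytic germs at a point $s^0$. Suppose all minors of order $R+1$ of the matrix with rows $(\varphi(s_i)^\top,g_i(s))$ vanish identically. Then there is a unique analytic germ $c$ with $g_i(s)=c(s)^\top\varphi(s_i)$ for all $i\in I$.*

*Proof.* The case $R=0$ is immediate. Otherwise, for each $R$-set $A\subset I$, the determinant $\Delta_A=\det(\varphi(s_i))_{i\in A}$ is a nonzero germ. The system therefore has a unique solution $c$ over the fraction field. By Cramer's rule, $\Delta_Ac$ is analytic for every $A$.

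The ring of convergent power series over $\mathbb R$ or $\mathbb C$ is a unique factorization domain (Ruiz, 1993). Suppose a prime $\theta$ divides the reduced denominator of an entry of $c$. Then $\theta$ divides every $\Delta_A$.

Given any coordinate $j$, choose $A$ with $j\notin A$. Write $\Delta_A=\theta^n\psi$, where $n\ge1$ and $\theta\nmid\psi$. Since $\partial_j\Delta_A=0$,

$$n\psi\,\partial_j\theta=-\theta\,\partial_j\psi.$$

Hence $\theta$ divides $\partial_j\theta$ for every $j$. By induction, it divides all its partial derivatives. As $\theta(s^0)=0$, they all vanish at $s^0$, so $\theta=0$. This is a contradiction, and $c$ is analytic. □

### C.3 PROOF OF LEMMA 2

Let $N\ge k$ be admissible, and let $s\in C_N$ have entries in $X\cap J$. Put $I=\{p+1,\dots,N-q\}$, so that $|I|\ge m\ge R+1$. Any $R+1$ positions of $I$ lie in the middle of some $k$-subset of $s$ that contains its top $p$ and bottom $q$ scores. By Equation (11), all minors of order $R+1$ of

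$$\bigl(\varphi(s_i)^\top,\ w_i(s)\bigr)_{i\in I}$$

vanish.

By density, they vanish on the open set $C_N\cap J^N$. By the identity theorem, they vanish on $C_N$, and as germs at every point of $\bar C_N$. Lemma 3 gives analytic coefficients near each such point, and these agree on overlaps by uniqueness. The profiles $f_s=c(s)^\top\varphi$ satisfy Equation (3). The form $(p,q,F)$ has size $d$ and does not depend on $N$. □

## D PROOF OF THEOREM 2

**The product map.** Let $g_i=\prod_j(e^{s_i}+2e^{s_j})$. The normalized weights are positive, analytic and shift-invariant. For $j\ne i$, we have $\partial_i\log g_i\ge1>\partial_i\log g_j$, which gives own-score monotonicity.

On a block $B$ of $k$ tokens, every weight vector has entries

$$Q(e^{s_i})\prod_{j\in B}(e^{s_i}+2e^{s_j}),\qquad i\in B,$$

for some polynomial $Q$ of degree at most $N-k$. Hence $\dim L\le\min(k,N-k+1)\le r$, and Lemma 1 gives $\rho\le r$.

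Suppose there is a form of size below $N$. Positivity gives $R=\dim F\ge1$, and at least $R+1$ positions are uncached. On any $R+1$ of these, the determinant with rows $(\varphi(s_i)^\top,g_i(s))$ vanishes on $C_N$. It is entire, so it vanishes on $\mathbb C^N$. Permuting variables gives the same identity for any $R+1$ positions.

Apply Lemma 3 with $I=\{1,\dots,N\}$ at the complex point

$$s_j=(N-j)\eta,\qquad\eta=\log2+\mathrm i\pi.$$

Here $e^{s_j}=(-2)^{N-j}$. For $j<N$, the factor $e^{s_j}+2e^{s_{j+1}}$ vanishes, so $g_j=0$. The number $g_N$ is a product of odd integers and is nonzero.

With $T=e^{\eta\Lambda}$, we obtain a vector $c$ such that $c^\top T^n\varphi(0)$ vanishes for $n=1,\dots,N-1$ but not for $n=0$. Since $T$ is invertible, Cayley–Hamilton expresses the identity matrix as a combination of $T,\dots,T^R$. As $R\le N-1$, this is a contradiction.

Caching all tokens gives a form of size $N$, so $\kappa=2r$. Theorem 1 then gives $\rho\ge r$.

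**The smooth map.** Let $\chi(t)=e^{-1/t}$ for $t>0$, and $\chi(t)=0$ otherwise. In sorted scores, define

$$w_i(s)\propto1+\sum_{j=i}^{N-1}\chi\!\left(s_j-s_{j+1}-\frac{s_1-s_N}{2}\right).$$

Call a gap *dominant* if it exceeds half the score range. A list has at most one dominant gap. The weights are uniform if it has none. Otherwise they take two different constant values on the two sides of the gap.

Suppose a block has tokens on both sides of the list's dominant gap. The same split is then dominant within the block, since its gap is no smaller and its range is no larger. The split is therefore determined by the block alone. So $L(x)$ lies in the span of the constant vector and at most one indicator vector, and $\rho\le2$.

Suppose $(p,q,F)$ is a form. Choose a long list with a dominant gap and more than $\dim F$ uncached tokens on each side. By (E), we can choose it so that evaluation of $F+\operatorname{span}\{1\}$ on the uncached tokens of either side is injective. Then $f_s$ equals two different constant functions, which is impossible. Hence $\kappa=\infty$. □

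## E FIXED-DIMENSIONAL SCORE STATE

Suppose $w$ has a form $(p,q,F)$ with $\dim F=R$. Suppose it also has an exact summary $\sigma$, of any finite rank, with a fixed-dimensional score state. We show that the construction of Section 3.1.1 then needs only a fixed-dimensional score state.

Cut a block, in input order, at its cached tokens. This leaves at most $p+q+1$ runs. Fix a unit vector $v_0\in\mathbb R^D$, and store:

- the cached scores, in input order;
- for each run, an emptiness flag and $R+1$ copies of $\sigma$, computed with the artificial values $0,\varphi_1(s_i)v_0,\dots,\varphi_R(s_i)v_0$;
- the matrix $\Gamma=\sum_{i\text{ uncached}}\varphi(s_i)\varphi(s_i)^\top$.

These data have fixed dimension and depend only on scores. When blocks merge, adjacent runs and evicted tokens are joined by the merge rule of $\sigma$, and the evicted tokens are added to the sum of the two matrices $\Gamma$. The result is the state of the concatenation.

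To decode, merge the zero-valued runs with the cached tokens, giving value $v_0$ to one cached token and zero to the others. This returns that token's weight. Using the other $R$ copies, with all cached values zero, returns

$$\gamma=\sum_{i\text{ uncached}}w_i(s)\varphi(s_i).$$

If $f_s=c^\top\varphi$, then $\Gamma c=\gamma$. Any other solution $\tilde c$ satisfies

$$\sum_{i\text{ uncached}}\bigl((c-\tilde c)^\top\varphi(s_i)\bigr)^2=0.$$

It therefore gives the same uncached weights, and the profile $\tilde c^\top\varphi$ can be used in Equation (4). □
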